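# Noise Conditions for Achievable Convergence Rates in Strongly Monotone Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine which convergence rates can be achieved, by any algorithm, when the zero of a strongly monotone map on an infinite-dimensional Hilbert space is sought from observations corrupted by an individual noise sequence. The increments of the map obey a given modulus, which may allow jumps. The sums of the noise over time windows obey a given envelope. Under regularity assumptions on the modulus, the envelope, and the prespecified rate, we obtain necessary and sufficient conditions with no logarithmic gap. The rate and the modulus determine a critical window length. A deterministic algorithm is limited by the sum of the noise levels at all dyadic window lengths above the critical one. A randomized algorithm, judged in mean square, is limited by the long-term average of the noise and by the smallest noise level below the critical length. As a consequence, a polynomial rate for the running average of the noise yields the same rate for the error if and only if the modulus is Lipschitz. For bounded monotone perturbations of the identity and bounded noise with running average of order $n^{-1/2}$, the best rate is $n^{-1/4}$ without randomization and $n^{-1/2}$ with it.**

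***Index Terms*—Convergence rate, individual sequences, monotone operators, necessary and sufficient conditions, randomization, stochastic approximation.**

## I. Introduction

We consider the problem of finding the zero $x^*$ of a map $f:\mathcal H\to\mathcal H$, where $\mathcal H$ is a real, separable, infinite-dimensional Hilbert space. At time $n$ an algorithm queries a point $x_n$, observes

$$y_n=f(x_n)-e_n \tag{1}$$

and reports an estimate $\hat x_n$. The noise $\{e_n\}$ is an individual sequence: it is fixed in advance and has no probabilistic model. Given a sequence $\rho_n\downarrow0$, we ask what must be known about the noise for an error of order $\rho_n$ to be achievable.

Chong, Wang, and Kulkarni [5] studied this question for affine $f$ and the recursion $x_{n+1}=x_n-a_ny_n$, building on the convergence conditions in [10], [17]. For $a_n=1/n$, under spectral and regularity assumptions, they showed that the error is $o(\rho_n)$ exactly when the running average of $e_n/\rho_n$ tends to zero. They asked for a comparably tight result for nonlinear $f$. We take up the question for strongly monotone $f$, allowing every algorithm so that the answer describes the problem itself.

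Our main result (Theorem 1) gives one necessary and sufficient condition for deterministic algorithms and another for randomized algorithms. To illustrate, let $f$ be the identity plus a monotone map with increments bounded by one. The best achievable rates are as follows.

| Bound on the sum of $\ell$ consecutive noise terms ending at time $n$ | Deterministic | Randomized |
|---|---|---|
| $\sqrt n$ | $n^{-1/4}$ | $n^{-1/4}$ |
| $\min(\ell,\sqrt n)$ | $n^{-1/4}$ | $n^{-1/2}$ |
| $\sqrt\ell$ | $n^{-1/2}\log n$ | $n^{-1/2}$ |

For Lipschitz $f$, all six entries would be $n^{-1/2}$. Beyond the Lipschitz case, the running average of the noise does not determine the rate, whatever the algorithm.

Pathwise rates for the classical recursion are known in the linear case [5], [16], and when $f$ has a suitable expansion at $x^*$ [4]. Lu, Meng, and De Sa [11] bound the error of stochastic gradient descent on smooth objectives in terms of window averages of the gradient errors. Chandak *et al.* [3] obtain moment bounds for Lipschitz strongly monotone maps under heavy-tailed and long-range dependent noise. These results concern a fixed recursion. To our knowledge, exact conditions over all algorithms for a general noise envelope have not been published.

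Several of our tools have antecedents. Randomized inputs were used against nearly arbitrary noise in gradient-free optimization by Granichin [8]. Switching against a reference is Dicke's measurement technique [6], and the resulting estimate resembles that of [9]. Our recursion combines the reflected step of [12] with several anchor points, which appear in a different form in [1]. The converse uses the resisting oracle method [14], a wall function in the spirit of [2], and an information recursion similar to that of [15].

## II. Background: A Multiscale Recursion

### A. Functions and Noise

We fix a modulus $\phi$ satisfying:

F1) $\phi:(0,\infty)\to(0,\infty)$ is nondecreasing, and $\phi(t)/t$ is nonincreasing.

Let $\mathcal F(\phi)$ be the set of Borel maps $f=I+h$ that have a zero and satisfy, for $x\ne x'$,

$$\langle h(x)-h(x'),x-x'\rangle\ge0,\qquad \|h(x)-h(x')\|\le\phi(\|x-x'\|).$$

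Thus $f$ is strongly monotone, with the constant normalized to one. The choices $\phi(t)=t^\nu$, $0\le\nu\le1$, range from maps with bounded jumps to Lipschitz maps.

Next, we fix an envelope $\omega=\{\omega_n\}$ satisfying:

W1) Each $\omega_n:(0,\infty)\to(0,\infty)$ is concave and nondecreasing, and $\omega_n\le\omega_{n+1}$.

W2) For some $\theta\in[0,1)$ and every $t>0$, the sequence $n^{-\theta}\omega_n(n^\theta t)$ is nonincreasing.

Let $\mathcal E(\omega)$ be the set of sequences such that

$$\|e_{n-\ell+1}+\cdots+e_n\|\le\omega_n(\ell),\qquad 1\le\ell\le n. \tag{2}$$

Assumption W2) says that the time needed to average the noise down to a given level grows no faster than $n^\theta$. It holds with $\theta=0$ whenever $\omega_n$ does not depend on $n$.

### B. Basic Inequality

We call the numbers $1,2,4,\ldots$ *dyadic*. Fix $m=2^J\geq 2$, $\beta\in(0,1)$, and weights $\mu_0,\ldots,\mu_{J-1}\ge0$. Put $M_0=8\beta m+\mu_0$ and $M_j=\mu_j$ for $j\ge1$. Starting from $z_0^j=u_0$ and $g_0=g_{-1}=0$, define $u_k$ and $z_k^j$ for $1\le k\le m$ by

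$$\sum_{j<J}2^{-j}M_j\,(u_k-z_{k-1}^j)=-(2g_{k-1}-g_{k-2}),\qquad z_k^j=z_{k-1}^j+2^{-j}(u_k-z_{k-1}^j) \tag{3}$$

where $g_k=f(u_k)-\delta_k$ is an estimate of $f(u_k)$. Each step is taken from a mixture of moving averages of the past iterates, one for each time scale. Note that $z_k^0=u_k$ and $u_1=u_0$. Write

$$R=\|u_0-x^*\|,\qquad V=\sum_{k=1}^m\|u_k-x^*\|^2,\qquad Q_j^2=2^{-j}\sum_{k=1}^m\|u_k-z_{k-1}^j\|^2 .$$

*Lemma 1:* Let $f\in\mathcal F(\phi)$ and $r>0$. Suppose that

$$\beta m\ge1,\qquad \phi(r/\sqrt m)\le\beta r\sqrt m,\qquad \max_k\|\delta_k\|\le\beta r\sqrt m. \tag{4}$$

Then

$$V\le5\beta m(R^2+r^2)+\frac12\sum_{j<J}\mu_j(R^2-Q_j^2)+\sum_{k=1}^m\langle\delta_k,u_k-x^*\rangle. \tag{5}$$

*Proof:* Translate so that $x^*=0$. With $d=u_k-z_{k-1}^j$, expanding $\|z_k^j\|^2$ gives

$$-2^{-j}\langle d,u_k\rangle\le\tfrac12\left(\|z_{k-1}^j\|^2-\|z_k^j\|^2-2^{-j}\|d\|^2\right).$$

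Multiply by $M_j$ and sum over $j$ and $k$. With $P^2=Q_0^2+\|u_m\|^2$, we get

$$\sum_k\langle2g_{k-1}-g_{k-2},u_k\rangle\le4\beta m(R^2-P^2)+\frac12\sum_j\mu_j(R^2-Q_j^2).$$

Let $\Delta_k=g_k-g_{k-1}$. By F1) and (4),

$$\|f(x)-f(x')\|\le\beta r\sqrt m+2\beta m\|x-x'\|.$$

Hence $\|\Delta_k\|\le3\beta r\sqrt m+2\beta m\|u_k-u_{k-1}\|$ for $k\ge2$. The same holds for $k=1$ with $R$ in place of the last norm. Summation by parts and the Cauchy–Schwarz inequality give

$$\sum_k\langle\Delta_k-\Delta_{k-1},u_k\rangle\le P\Big(\sum_k\|\Delta_k\|^2\Big)^{1/2}\le\beta mP(3r+2R+2P)\le\beta m(3r^2+R^2+4P^2).$$

The two sums just bounded add up to $\sum_k\langle g_k,u_k\rangle$. Since $\langle f(u_k),u_k\rangle\ge\|u_k\|^2$, (5) follows. ■

## III. Convergence Rates

### A. Main Result

We assume that the prespecified rate satisfies:

G1) $\rho_n>0$, $\rho_n\downarrow0$, and $\rho_n\le D\rho_{2n}$ for some constant $D$.

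An algorithm is *deterministic* if $\hat x_n$ and $x_{n+1}$ are Borel functions of $y_1,\ldots,y_n$. It is *randomized* if they may also depend on a random seed, drawn after $f$ and $\{e_n\}$ are fixed. Algorithms may depend on $\phi$, $\omega$, and $\{\rho_n\}$.

*Definition 1:* The rate $\{\rho_n\}$ is *deterministically achievable* if some deterministic algorithm has $\|\hat x_n-x^*\|=O(\rho_n)$ for every $f\in\mathcal F(\phi)$ and $\{e_n\}\in\mathcal E(\omega)$. It is *achievable with randomization* if some randomized algorithm has $E\|\hat x_n-x^*\|^2=O(\rho_n^2)$ for every such pair. The implied constants may depend on the pair.

Let $m_n$ be the least dyadic $m$ with $\phi(\rho_n/\sqrt m)\le\rho_n\sqrt m$. By F1), this inequality persists when $\rho_n$ or $m$ is increased, so $m_n$ is nondecreasing. Define the *critical window length* and the *noise level at length* $\ell$ by

$$\ell_n=\max(1,n/m_n),\qquad s_n(\ell)=\frac{\omega_n(\ell)}{\sqrt{n\ell}}.$$

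By W1),

$$2^{-1/2}\le s_n(2\ell)/s_n(\ell)\le2^{1/2}. \tag{6}$$

In the following conditions, $n$ and $\ell$ range over dyadic numbers.

C1) $m_n=O(n)$.

C2) $s_n(n)=O(\rho_n)$.

C3) $\min_{\ell\le\ell_n}s_n(\ell)=O(\rho_n)$.

C4) $\sum_{\ell_n\le\ell\le n}s_n(\ell)=O(\rho_n)$.

Condition C1) does not involve the noise. Condition C2) bounds the long-term average $\omega_n(n)/n$ and corresponds to the condition of [5]. Condition C4) implies C2) and C3).

**Theorem 1:** Assume F1), W1), W2), and G1).

1) The rate $\{\rho_n\}$ is achievable with randomization if and only if C1), C2), and C3) hold.

2) The rate $\{\rho_n\}$ is deterministically achievable if and only if C1) and C4) hold.

For sufficiency we use Lemma 1. A deterministic algorithm absorbs the noise at scale $2^j$ into the term $-\mu_jQ_j^2$. A randomized algorithm compares its iterate with a reference point in random order, which turns the noise into a constant plus a martingale difference.

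For necessity we construct maps whose directions must be discovered one after another, and noise that slows their discovery. This takes three lemmas.

### B. Three Lemmas

Throughout this subsection, fix dyadic $n$ and $m=2^J$, and numbers $r>0$ and $0<\epsilon\le1/4$. Put $\gamma=r/\sqrt m$ and $G=6r\sqrt m$.

Let $v_1,\ldots,v_{3m}$ be orthonormal in $\mathbb R^d$, and let $\Pi$ project onto the orthogonal complement of their span. Given $w_1,\ldots,w_m\ge0$ with $\sum_tw_t\sqrt t=G$, set

$$v_{i,t}=\frac{v_i+\cdots+v_{i+t-1}}{\sqrt t},\qquad a_i=\frac1G\sum_{t=1}^mw_tv_{i,t},\qquad 1\le i\le2m.$$

In the coordinates $v_j$, the $a_i$ are shifts of one probability vector. Young's inequality therefore gives $\|\sum_ic_ia_i\|\le\|c\|_2$. In particular, $\bar a=m^{-1/2}(a_{m+1}+\cdots+a_{2m})$ has norm at most one.

Define the convex functions

$$\psi_0(x)=\sqrt{\gamma^2+\|\Pi x\|^2}-5\gamma,\qquad \psi_i(x)=\langle a_i,x\rangle,\quad 1\le i\le 2m.$$

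Let $p=p(x)$ be the probability vector on $\{0,\ldots,2m\}$ that is supported on the maximizers of

$$i\mapsto\psi_i(x)-\gamma(p_0+\cdots+p_i).$$

This is the variational inequality on the simplex for the map $p\mapsto\gamma Bp-\psi(x)$, where $B$ is the lower triangular matrix of ones. Since $\langle Bc,c\rangle\ge\|c\|^2/2$, it has a unique solution [7, Th. 2.3.3]. Adding the inequalities for two points gives

$$\langle p(x)-p(x'),\psi(x)-\psi(x')\rangle\ge\tfrac\gamma2\|p(x)-p(x')\|^2. \tag{7}$$

Finally, let $h(x)=G\sum_{i=0}^{2m}p_i(x)\nabla\psi_i(x)$.

*Lemma 2:* The following hold.

1) The map $h$ is monotone, $\|h\|\le G$, and $\|h(x)-h(x')\|\le3G\min(1,\|x-x'\|/\gamma)$.

2) If $i<j$, then $\gamma p_j(x)\le\max(0,\psi_j(x)-\psi_i(x))$.

3) The zero $x^*$ of $I+h$ satisfies $\Pi x^*=0$ and $\langle\bar a,x^*\rangle\le-r$.

*Proof:* By convexity, $\langle h(x)-h(x'),x-x'\rangle$ is at least $G$ times the left side of (7), so $h$ is monotone. Since $\nabla\psi_0$ is orthogonal to the $a_i$ and has norm at most one, the Jacobian of $\psi$ has norm at most one. Thus $\|h\|\le G$, and (7) shows that $p$ is $2/\gamma$-Lipschitz. As $\nabla\psi_0$ is $1/\gamma$-Lipschitz, part 1) follows.

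For part 2), if $p_j>0$ then $j$ is a maximizer, so $\psi_j-\psi_i\ge\gamma(p_{i+1}+\cdots+p_j)$.

The map $I+h$ is continuous and strongly monotone, so it has a zero. Applying $\Pi$ to $x^*+h(x^*)=0$ gives $\Pi x^*=0$, and then $x^*=-G\sum_{i\ge1}p_ia_i$. The $3m$ coordinates of $x^*$ sum to $-G(1-p_0)$. Using $G=6m\gamma$, we obtain at $x^*$

$$\sum_ip_i\psi_i=-4\gamma p_0-\|x^*\|^2/G\le-4\gamma p_0-2\gamma(1-p_0)^2\le-2\gamma.$$

By the definition of $p$, we have $\psi_i\le\psi_j+\gamma$ whenever $p_j>0$. Hence $\psi_i(x^*)\le-\gamma$ for every $i$, which proves part 3). ■

We next define a clock that counts discovered directions. Let

$$b=\frac n{(1-\theta)m},\qquad b_k=b\min(1,k/n)^\theta,\qquad \tau_k=\sum_{i\le k}\frac1{b_i}.$$

Then $\tau_n\le m$. By W1) and W2), for all $k$ and $\ell$,

$$\omega_k(\ell)\ge(b_k/b)\,\omega_n(\ell b/b_k). \tag{8}$$

Let $\pi_t(k)$ be the least $k'\ge k$ with $\tau_{k'}\ge\tau_{k-1}+t$. The increments of $\tau$ are nonincreasing. It follows that $\pi_t$ is strictly increasing, and that at most $tb_k$ indices $i$ satisfy $i\le k<\pi_t(i)$.

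We will use noise of the form $\eta_k-\eta_{\pi^{-1}(k)}$, where $\pi$ is strictly increasing, $\pi(k)\ge k$, and a term with undefined index is zero. Its sum over the window $(k-\ell,k]$ consists of two groups, each of at most $\ell$ terms: the $\eta_i$ with $k-\ell<i\le k<\pi(i)$, and the $-\eta_i$ with $i\le k-\ell<\pi(i)\le k$.

*Lemma 3:* Suppose that

$$\sum_{j=0}^Js_n(2^jn/m)\ge\frac{84r}{(1-\theta)\epsilon}.$$

Then, for $d=3m+n+1$, there is a rule for answering queries with the following property. Whatever queries and estimate $\hat x_n$ are presented, the answers have the form (1), with $f=I+h$ as in Lemma 2 and $\{e_k\}\in\mathcal E(\epsilon\omega)$, and $\|\hat x_n-x^*\|\ge r$.

*Proof:* Let $\tilde\omega$ be the piecewise linear function that vanishes at zero, equals $\omega_n$ at $b,2b,\ldots,mb$, and is constant thereafter. By W1), $\tilde\omega\le\omega_n$ and $\tilde\omega(u)=\sum_{t\le m}\tilde w_t\min(u,tb)$ with $\tilde w_t\ge0$. Since $b\ge n/m$ and $\sum_{j\ge0}2^{-j/2}\min(2^j,t)\le7\sqrt t$,

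$$\frac n{\sqrt m}\sum_{j=0}^Js_n(2^jn/m)\le\sum_{j=0}^J2^{-j/2}\tilde\omega(2^jb)\le7b\sum_t\tilde w_t\sqrt t.$$

The hypothesis now gives $\sum_t\tilde w_t\sqrt t\ge2G/\epsilon$. We can therefore choose $0\le w_t\le\epsilon\tilde w_t/2$ with $\sum_tw_t\sqrt t=G$.

Let $\eta_k^t=w_t\sum_{i\ge1}p_i(x_k)v_{i,t}$ for $k\le n$, and $\eta_k^t=0$ for $k>n$. The noise delays this part of the signal until time $\pi_t(k)$:

$$e_k=\sum_t\big(\eta_k^t-\eta^t_{\pi_t^{-1}(k)}\big).$$

Since $\|\eta_k^t\|\le w_t$, its sum over $(k-\ell,k]$ has norm at most $2\sum_tw_t\min(\ell,tb_k)$. By (8), this is at most $\epsilon\omega_k(\ell)$. For $k\le n$ the observation is

$$y_k=x_k+Gp_0(x_k)\nabla\psi_0(x_k)+\sum_t\eta^t_{\pi_t^{-1}(k)}.$$

The vectors $v_j$ are chosen as the queries arrive. On receiving $x_k$, $k\le n$, choose the $v_j$ with $\tau_{k-1}<j\le\tau_k$ orthogonal to $x_1,\ldots,x_k$ and to the earlier $v_i$. On receiving $\hat x_n$, choose the remaining vectors in the same way, and also orthogonal to $\hat x_n$.

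We must check that $y_k$ can be computed at time $k\le n$. Every $v_j$ with $j>\tau_{k-1}$ will be orthogonal to $x_k$. So $p(x_k)$ and $\nabla\psi_0(x_k)$ are already determined, and $\psi_i(x_k)=0$ for $i>\tau_{k-1}$. By Lemma 2-2), $p_i(x_k)=0$ for $i>\tau_{k-1}+1$. Thus $\eta_k^t$ involves only the $v_j$ with $j\le\tau_{k-1}+t$, and these are chosen by time $\pi_t(k)$, as required.

Since $\tau_n\le m$, we have $\langle\bar a,\hat x_n\rangle=0$. Lemma 2-3) completes the proof. ■

The noise in Lemma 3 depends on the queries, so it cannot be used against a randomized algorithm. The next lemma uses noise drawn in advance.

*Lemma 4:* Suppose that $m\ge n$, or that

$$S:=\inf_{u\ge1}\frac{\omega_n(u)}{\sqrt{n\min(u,b)}}\ge\frac{10^4\,r}{(1-\theta)\epsilon^2}.$$

Then, for large $d$, there is a random pair $(f,\{e_k\})$, with $f=I+h$ as in Lemma 2, such that the following holds for every deterministic algorithm on $\mathbb R^d$. With probability at least $1-\epsilon$, we have both $\{e_k\}\in\mathcal E(\epsilon\omega)$ and $\|\hat x_n-x^*\|\ge r/2$.

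*Proof:* Take $w_1=G$, so that $a_i=v_i$, and let $(v_1,\ldots,v_{3m})$ be a uniformly random orthonormal frame.

*Step 1: The noise.* In either case $S>0$. Put

$$\Gamma=\frac{\epsilon S}2\sqrt{n/b},\qquad \sigma_k^2=\frac{\Gamma^2b_k^2}{1+b_k},\qquad \pi(k)=\pi_1(k+1).$$

Let $\xi_k\sim N(0,\sigma_k^2I/d)$, $k\le n$, be independent of one another and of the frame, and let $\xi_k=0$ for $k>n$. Set $e_k=\xi_k-\xi_{\pi^{-1}(k)}$.

At most $1+b_k$ indices $i$ satisfy $i\le k<\pi(i)$, and $\sigma_k$ is nondecreasing. The sum of the noise over $(k-\ell,k]$ is thus an isotropic Gaussian vector with mean squared norm at most

$$2\sigma_k^2\min(\ell,1+b_k)\le2\Gamma^2b_k\min(\ell,b_k)\le\tfrac12\epsilon^2\omega_k(\ell)^2,$$

where the last step uses (8). There are finitely many distinct window sums. By the law of large numbers, $\{e_k\}\in\mathcal E(\epsilon\omega)$ with probability tending to one as $d\to\infty$.

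*Step 2: The part of the signal that reveals $v_j$.* For $1\le j\le2m$, let $\Pi_j$ project onto the orthogonal complement of $\{v_i:i\ne j\}$. Put $c_j(x)=|\langle v_j,x\rangle|/\|\Pi_jx\|$, with $0/0=0$, and put $c_0=1$. Let $L_j(x)$ be the span of $x$ and $\{v_i:i\ne j\}$. We claim that

$$\operatorname{dist}(h(x),L_j(x))\le22G\,(c_j(x)+c_{j-1}(x)). \tag{9}$$

This is clear if $c_j$ or $c_{j-1}$ exceeds $1/4$. Otherwise $j\ge2$, and $|\psi_i|\le2c_i\|\Pi x\|$ for $i=j-1,j$. Modulo $L_j(x)$, the vector $h(x)$ equals

$$G\Big(p_j-p_0\psi_j\big/\sqrt{\gamma^2+\|\Pi x\|^2}\Big)v_j.$$

The second term in parentheses has absolute value at most $2c_j$. If $p_j>0$, Lemma 2-2) with $i=0$ gives $\|\Pi x\|/2\ge\psi_j>\psi_0\ge\|\Pi x\|-5\gamma$, so $\|\Pi x\|\le10\gamma$. The same lemma with $i=j-1$ then gives $p_j\le20(c_j+c_{j-1})$. This proves (9).

*Step 3: An information recursion.* Write $x_{n+1}$ for $\hat x_n$, and define

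$$A_j(k)=\limsup_{d\to\infty}\ \sup\ \big(E\,c_j(x_k)^2\big)^{1/2},$$

where the supremum is over algorithms. Let $\mathcal C_k=\{k,\pi^{-1}(k),\pi^{-2}(k),\ldots\}$, continued for as long as it is defined. For $k\le n$, the noise telescopes:

$$Z_k:=\sum_{i\in\mathcal C_k}(y_i-x_i)=\sum_{i\in\mathcal C_k}h(x_i)-\xi_k.$$

The vectors $Z_1,\ldots,Z_k$ determine $y_1,\ldots,y_k$, and hence $x_{k+1}$.

Fix $j$ and $\kappa>0$, and let $\mathcal V=(v_i)_{i\ne j}$. Quantize the projection of $h(x_k)$ on $L_j(x_k)$ using a $\kappa$-net of the ball of radius $G$ in that subspace, chosen as a function of $(\mathcal V,x_k)$. Call the net point $\tilde h_k$ and its index $T_k$. Since $\dim L_j(x_k)\le3m$, the number of values of $T_k$ is bounded independently of $d$.

Apply the chain rule for mutual information to $T_1,Z_1,\ldots,T_k,Z_k$. Each $T_l$ contributes $O(1)$ as $d\to\infty$. The contribution of $Z_l$ is at most the expected relative entropy of its law, given the frame and the past, with respect to $N(\sum_{i\in\mathcal C_l}\tilde h_i,\sigma_l^2I/d)$. Thus

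$$I(v_j;Z_1,\ldots,Z_k\mid\mathcal V)\le O(1)+\sum_{l\le k}\frac d{2\sigma_l^2}\,E\Big\|\sum_{i\in\mathcal C_l}(h(x_i)-\tilde h_i)\Big\|^2.$$

Given $\mathcal V$, the vector $v_j$ is uniform on the unit sphere of a space of dimension $d'=d-3m+1$. Comparison with Gaussian moments gives $E\exp(d'\langle u,v_j\rangle^2/4)\le\sqrt2$ for each fixed unit vector $u$. The Donsker–Varadhan inequality $E_PF\le D(P\|Q)+\log E_Qe^F$, applied to the conditional joint and product laws, yields

$$\tfrac14d'\,E\,c_j(x_{k+1})^2\le I(v_j;Z_1,\ldots,Z_k\mid\mathcal V)+\log\sqrt2.$$

Use (9) and Minkowski's inequality, let $d\to\infty$, and then let $\kappa\to0$. For $0\le k\le n$ and $1\le j\le 2m$, we obtain

$$A_j(k+1)^2\le2(22G)^2\sum_{l\le k}\sigma_l^{-2}\Big(\sum_{i\in\mathcal C_l}\big[A_j(i)+A_{j-1}(i)\big]\Big)^2. \tag{10}$$

*Step 4: Solving the recursion.* By induction, (10) gives $A_j(k)=0$ for $j\ge k$. If $m\ge n$, then $A_j(n+1)=0$ for all $j>m$.

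In the other case, the hypothesis gives $q:=176G/\Gamma\le\epsilon/4$. We show by induction on $k$ that $A_j(k)\le q^j2^{\tau_{k-1}}$. This holds for $j=0$ and for $k=1$. Since $\tau_{\pi(i)-1}-\tau_{i-1}\ge\tau_{\pi(i)}-\tau_i\ge1$, the inner sum in (10) is at most $4q^{j-1}2^{\tau_{l-1}}$. Also,

$$\sigma_l^{-2}=\Gamma^{-2}(b_l^{-1}+b_l^{-2})\le2\Gamma^{-2}(4^{1/b_l}-1).$$

The outer sum then telescopes, giving $A_j(k+1)^2\le q^{2j}4^{\tau_k}$.

In both cases, $\sum_{j=m+1}^{2m}A_j(n+1)^2\le\epsilon^2/48$. By Markov's inequality, for large $d$ we have $\sum_{j=m+1}^{2m}c_j(\hat x_n)^2\le1/16$ with probability at least $1-\epsilon/2$. On this event,

$$|\langle\bar a,\hat x_n\rangle|\le\tfrac12\|\Pi\hat x_n\|\le\tfrac12\|\hat x_n-x^*\|.$$

Lemma 2-3) gives $r\le\frac32\|\hat x_n-x^*\|$. Together with Step 1, this proves the lemma. ■

### C. Proof of Theorem 1

*Sufficiency.* Fix $\beta$ with $1/\beta$ dyadic and $30\beta D^2\le1$. For each large dyadic $n$, we use the observations at times $n/2<k\le n$ to run (3) from $u_0=\hat x_{n/2}$. We let $\hat x_n$ be the mean of $u_1,\ldots,u_m$, so that $\|\hat x_n-x^*\|^2\le V/m$. The estimate starts at zero and is held constant between dyadic times.

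Let $m^*=\min(\beta^{-2}m_n,n/8)$, so that $\beta^2\ell_n\le n/m^*\le8\ell_n$. By C1), there is a dyadic constant $K$ with $\beta^{-2}m_{n/K}\le m^*$. Take $r=\Lambda\rho_n$, where the constant $\Lambda$ is large enough that $r\ge\rho_{n/K}$. For every $m\ge m^*$, we then have $\beta m\ge1$ and

$$\phi(r/\sqrt m)\le\phi(r/\sqrt{m_{n/K}})\le r\sqrt{m_{n/K}}\le\beta r\sqrt m.$$

This gives the first two parts of (4). It suffices to show that, for $\Lambda$ large,

$$E\|\hat x_n-x^*\|^2\le15\beta\big(E\|\hat x_{n/2}-x^*\|^2+r^2\big), \tag{11}$$

because $15\beta D^2\le1/2$ then makes $\rho_n^{-2}E\|\hat x_n-x^*\|^2$ bounded.

*Randomized algorithm.* Assume C1)–C3). Let $\ell$ minimize $s_n$ over the dyadic numbers up to $n/(8m^*)$. By C3) and (6), $s_n(\ell)=O(\rho_n)$. Take $m=n/(8\ell)$ and all $\mu_j=0$.

Spend the first $n/4$ observations at $u_0$. Their mean is $f(u_0)-\bar e$, where $\|\bar e\|\le4s_n(n)$. Divide the remaining time into $m$ pairs of windows of length $\ell$. In the $k$th pair, draw a fair sign $\chi_k$. If $\chi_k=1$, query $u_k$ throughout the first window and $u_0$ throughout the second. Otherwise reverse the order.

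Let $g_k$ be the initial mean, plus the window mean at $u_k$, minus the window mean at $u_0$. Then

$$\delta_k=\bar e+\chi_k\zeta_k,$$

where $\zeta_k$ is the mean noise in the first window minus that in the second. The vector $\zeta_k$ is not random, and $\|\zeta_k\|\le2\omega_n(\ell)/\ell\le6s_n(\ell)\sqrt m$.

Choose $\Lambda$ so that $4s_n(n)+6s_n(\ell)\le\beta r$. Then (4) holds. In (5), the terms containing $\chi_k$ have mean zero, because $\chi_k$ is independent of $u_k$. The terms containing $\bar e$ sum to at most $V/2+\beta^2mr^2/2$. This proves (11).

*Deterministic algorithm.* Assume C1) and C4). Take $m=m^*=2^J$, and let $g_k$ be the mean of $n/(2m)$ consecutive observations at $u_k$. Put $\alpha_j=\sqrt2\,s_n(2^jn/(2m))$ for $0\le j\le J$. By (2), the mean of any $2^j$ consecutive $\delta_k$ has norm at most $\alpha_j\sqrt{m/2^j}$.

By C4) and (6), we can choose $\Lambda$ so that $\sum_j\alpha_j\le\beta r$. Then (4) holds. Set $\mu_j=m\alpha_j/r$, so that $\sum_j\mu_j\le\beta m$.

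Use the Haar decomposition $\delta_k=\bar\delta+\sum_{j<J}\delta_k^j$. Here $\bar\delta$ is the overall mean, and $\delta_k^j$ is the mean over the dyadic block of length $2^j$ containing $k$, minus the mean over its parent block. Let $W_k^j=\sum_{i\le k}\delta_i^j$. Then $W_m^j=0$, and both $\delta_k^j$ and $2^{-j}W_k^j$ have norm at most $\alpha_j\sqrt{m/2^j}$.

Write $u_k=(u_k-z_{k-1}^j)+z_{k-1}^j$ and sum by parts, using the update of $z^j$ in (3). This gives

$$\sum_k\langle\delta_k^j,u_k-x^*\rangle=\sum_k\langle\delta_k^j-2^{-j}W_k^j,\,u_k-z_{k-1}^j\rangle\le2m\alpha_jQ_j\le\mu_j\big(\tfrac12Q_j^2+2r^2\big).$$

The terms $Q_j^2$ cancel in (5). Since $\|\bar\delta\|\le\beta r$, we are left with

$$V\le5\beta m(R^2+r^2)+\beta m(R^2/2+2r^2)+V/2+\beta^2mr^2/2,$$

which proves (11).

*Necessity.* Suppose that one of the conditions fails. Fix $\epsilon\le1/4$ and put $r=\rho_n/\epsilon$. We first find arbitrarily large $n$ and a finite-dimensional instance such that:

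- $h$ is continuous and monotone, has modulus $\epsilon\phi$, and is bounded by $\epsilon(1+\phi(1))$;
- the noise lies in $\mathcal E(\epsilon\omega)$, and the error at time $n$ is at least $r/2$.

If C1), C2), or C3) fails, the instance will be random, and the second property will hold with probability at least $1-\epsilon$ for every algorithm. If only C4) fails, it will be an answering rule.

If C2) fails, choose a large $n$ with $r\le\epsilon s_n(n)$. Let $v$ be uniform on $\lceil1/\epsilon\rceil$ orthonormal vectors. Take $h=-rv$, and take $e_k=-rv$ for $k\le n$ and $e_k=0$ afterward. By W1) and W2), $\omega_k(\ell)/\ell\ge\omega_n(n)/n$ for $\ell\le k\le n$, so the noise is admissible. The first $n$ observations are $y_k=x_k$ and do not depend on $v$. At most one of the possible zeros $rv$ is within $r/2$ of $\hat x_n$, as required.

Now suppose that C2) holds. Pass to a subsequence on which the ratio in the failing condition tends to infinity. By (6) and C2), $m_n\to\infty$ along it. Take $m=m_n/K$, where $K\ge648/\epsilon^4$ is a dyadic constant. The minimality of $m_n$ gives

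$$\phi(\gamma)\ge\phi\big(\rho_n/\sqrt{m_n/2}\big)>\rho_n\sqrt{m_n/2}\ge3G/\epsilon.$$

Since $\gamma\le1$ for large $n$, Lemma 2-1) and F1) give the first property. For the second, note that $n/m\le K\ell_n$, and consider three cases.

- If C1) fails, then eventually $m\ge n$, and Lemma 4 applies.
- If C3) fails, compare each $u\ge1$ with the largest dyadic $\ell\le\min(u,\ell_n)$. This gives $S\ge\sqrt{(1-\theta)/(2K)}\,\min_{\ell\le\ell_n}s_n(\ell)$, so Lemma 4 eventually applies.
- If C4) fails, then by (6) the sum in Lemma 3 is at least a constant, depending only on $K$, times the sum in C4). So Lemma 3 eventually applies.

It remains to combine these instances into one map and one noise sequence. Take $\epsilon_i=2^{-i-1}$ for $i\ge1$, with increasing times $n_i$. Place the instances in mutually orthogonal subspaces of $\mathcal H$, with projections $P_i$, and set

$$f(x)=x+\sum_ih_i(P_ix),\qquad e_k=\sum_ie_k^{(i)}.$$

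Then $f\in\mathcal F(\phi)$, and its zero is the sum of the individual zeros. If every $e^{(i)}$ lies in $\mathcal E(\epsilon_i\omega)$, then $\{e_k\}\in\mathcal E(\omega)$.

Answering rules are run simultaneously against the given deterministic algorithm, each on the projected queries. They produce a fixed admissible pair with $\|\hat x_{n_i}-x^*\|\ge2^i\rho_{n_i}$ for all $i$.

Random instances are drawn independently. The noise series converges almost surely by the Borel–Cantelli lemma. Given the seed and the other instances, the projected queries and estimates form a deterministic algorithm for the $i$th instance. With probability at least $1-\sum_i\epsilon_i=1/2$, therefore, the pair is admissible and all the inequalities $\|\hat x_{n_i}-x^*\|\ge2^i\rho_{n_i}$ hold. By Fubini's theorem, there is one admissible pair for which they hold with probability at least $1/2$ over the seed. Hence the rate is not achievable. ■

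*Remarks:*

- The sufficiency proof uses neither W2) nor the infinite dimension of $\mathcal H$.
- If $\|\zeta_k\|\le Z$, the exponential supermartingale with parameter $1/(2Z^2)$ shows that, with probability at least $1-e^{-t}$,
$$\sum_k\chi_k\langle\zeta_k,u_k-x^*\rangle\le V/4+2Z^2t. \tag{12}$$
With $t=2\log\log n$, the exceptional probabilities are summable over dyadic $n$. Thus the randomized rate also holds almost surely if C1) and C2) hold and C3) holds with $\rho_n/\sqrt{\log\log n}$ on its right side.

## IV. Examples

We call $\{\rho_n^*\}$ the *best rate* if a sequence satisfying G1) is achievable exactly when $\rho_n^*=O(\rho_n)$. For $\phi(t)=t^\nu$ with $0\le\nu\le1$, we have $m_n\asymp\rho_n^{-2(1-\nu)/(1+\nu)}$. For every $\phi$, we have $m_n=O(\rho_n^{-2})$. Under C1), $n/\ell_n\asymp m_n$.

### A. The Averaging Condition

Let $0<\alpha\le1$. Up to a factor of two, the envelope $\omega_n(\ell)=n^{1-\alpha}$ says only that the running average of the noise is at most $n^{-\alpha}$.

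*Proposition 1:* For this envelope, the rate $n^{-\alpha}$ is achievable, with or without randomization, if and only if $\sup_t\phi(t)/t<\infty$. If $\phi(t)=t^\nu$, the best rate is $n^{-\alpha(1+\nu)/2}$ in both cases.

*Proof:* Here W2) holds with $\theta=1-\alpha$, and $s_n(\ell)=n^{-\alpha}\sqrt{n/\ell}$. Under C1), each of C3) and C4) reads $n^{-\alpha}\sqrt{m_n}=O(\rho_n)$, which implies C2). For $\rho_n=n^{-\alpha}$, this says that $m_n$ is bounded. By F1), that is equivalent to $\sup_t\phi(t)/t<\infty$. For $\phi(t)=t^\nu$, it says that $n^{-\alpha(1+\nu)/2}=O(\rho_n)$, and this implies C1). ■

### B. The Value of Randomization

*Proposition 2:* Let $\phi(t)=t^\nu$ with $0\le\nu<1$.

1) If $\omega_n(\ell)=\min(\ell,n^{1-\alpha})$ with $0<\alpha\le1/2$, the best deterministic rate is $n^{-\alpha(1+\nu)/2}$, and the best randomized rate is $n^{-\alpha}$.

2) If $\omega_n(\ell)=\sqrt\ell$, the best deterministic rate is $n^{-1/2}\log n$, and the best randomized rate is $n^{-1/2}$.

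*Proof:* In part 1), take $\theta=1-\alpha$. We have $s_n(\ell)=\min(\sqrt{\ell/n},\,n^{-\alpha}\sqrt{n/\ell})$. Condition C2) reads $n^{-\alpha}=O(\rho_n)$. It implies C1), and also C3), since $s_n(1)=n^{-1/2}$. The sum in C4) is of order $\min(n^{-\alpha/2},n^{-\alpha}\sqrt{m_n})$, which gives the deterministic rate.

In part 2), take $\theta=0$. Now $s_n(\ell)=n^{-1/2}$ for every $\ell$, so C2) again implies C1) and C3). The sum in C4) is of order $n^{-1/2}\log(1/\rho_n)$. This is $O(\rho_n)$ exactly when $n^{-1/2}\log n=O(\rho_n)$. ■

### C. A Condition for Each Map and Each Sequence

For bounded noise, one fixed algorithm admits an exact condition for each individual problem, as in [5]. Use the randomized algorithm with $\ell=1$ and $\beta=2^{-8}$. It requires no knowledge of $\phi$, the noise, or the rate. For dyadic $n$, let $\bar e_n$ be the mean of $e_k$ over $n/2<k\le3n/4$. Recall that a continuous strongly monotone map of $\mathcal H$ is bijective [13].

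*Proposition 3:* Let $f\in\mathcal F(\phi)$ be continuous, and let $\{e_n\}$ be bounded. Suppose that G1) holds with $D=2$ and that $\sqrt{\log\log n/n}=o(\rho_n)$. Then $\hat x_n-x^*=o(\rho_n)$ almost surely if and only if $f^{-1}(\bar e_n)-x^*=o(\rho_n)$ along dyadic $n$.

*Proof:* Let $t_n=f^{-1}(\bar e_n)$. Apply Lemma 1 to $f-\bar e_n$, with $\delta_k=\chi_k\zeta_k$ and $r=C/\sqrt m$. For a large constant $C$, (4) holds for all large $n$. By (5), (12), and the Borel–Cantelli lemma, almost surely

$$\|\hat x_n-t_n\|^2\le7\beta\|\hat x_{n/2}-t_n\|^2+O(\log\log n/n).$$

With $X_n=\|\hat x_n-x^*\|/\rho_n$ and $Y_n=\|t_n-x^*\|/\rho_n$, it follows that

$$|X_n-Y_n|\le\tfrac12X_{n/2}+\tfrac14Y_n+o(1).$$

Hence $X_n\to0$ if and only if $Y_n\to0$. ■

## V. Final Remarks

For strongly monotone maps on an infinite-dimensional Hilbert space, we have characterized the noise envelopes under which a prespecified rate is achievable, subject to F1), W1), W2), and G1). For Lipschitz maps, the critical window length is proportional to $n$, and both characterizations reduce to a condition on the long-term average. For rougher maps, shorter windows matter, and randomization changes which of them matter.

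Two questions remain open here. First, the converse uses unbounded dimension, and we have not determined the exact conditions in a fixed finite dimension. Second, our converse does not restrict $f$ to be a gradient. The algorithms apply to gradients of strongly convex functions, but weaker noise conditions may suffice for that class.
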